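# SECOND ORDER SUBGRADIENTS AND CLARKE'S GRADIENTS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The Banach spaces on which every lower semicontinuous function has second order subjets on a dense subset of its domain are characterized. It is necessary and sufficient that every Lipschitz concave function have a subjet at one point. No smooth bump function is assumed. These are also exactly the spaces in which second order normals and subgradients generate Clarke's normal cone and generalized gradient, and exactly those in which subjets are stable under uniform limits. Among UMD spaces they are described by two linear conditions: type 2, and a countable domination property of the quadratic forms on each separable subspace.

**1. Introduction.** This paper determines the Banach spaces in which the proximal formulas for Clarke's normal cone and generalized gradient hold with quadratic forms as the supporting functions. The supporting polynomials are the subjets on which the theory of viscosity solutions of second order equations is built [6].

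Let $E$ be a real Banach space, $C\subset E$ a closed set and $x\in C$. A vector $y$ belongs to the *Clarke tangent cone* $T_C(x)$ if, whenever $x_k\to x$ in $C$ and $t_k\searrow0$, there are $y_k\to y$ with $x_k+t_ky_k\in C$. The polar of $T_C(x)$ is the *normal cone* $N_C(x)$. If $f:E\to(-\infty,+\infty]$ is lower semicontinuous (lsc) and finite at $x$, its *generalized gradient* [5] is
$$\partial f(x):=\{v^*:(v^*,-1)\in N_{\operatorname{epi}f}(x,f(x))\}.$$
In Hilbert space both objects are generated by limits of proximal subgradients, that is, of functionals $v^*$ that satisfy
$$f(x+h)\ge f(x)+\langle v^*,h\rangle-r|h|^2\tag{1.1}$$
for some $r$ and all small $h$. Outside Hilbert space there are three ways to read the last term of (1.1).

Treiman [22] replaced it by $\varepsilon|h|$ and proved the resulting formulas in spaces with a Fréchet differentiable norm. Their exact range is now known to be the Asplund spaces [10, 12, 19]. Thus the first order theory is decided by convex functions, and also by a linear condition, the separability of the duals of separable subspaces.

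One can instead keep the term $r|h|^2$. Borwein and Preiss [2] showed that such subgradients exist densely if the norm has modulus of smoothness of power type 2. For convex functions the corresponding points were studied by Fabian [9] and by Borwein and Noll [1]. Characterizations of spaces by these points and by proximal subgradients have recently been given by Wang [23, Theorem 1.6].

Neither reading provides a Hessian, since $|h|^2$ is in general not a quadratic form. The third reading is
$$f(x+h)\ge f(x)+\langle v^*,h\rangle-Q(h)-o(|h|^2),\tag{1.2}$$
where $Q$ is a continuous quadratic form. This is a stronger requirement. On $\ell_2(\ell_4)$ the function $-|x|^2$ satisfies (1.1) everywhere and (1.2) nowhere. The existence theorems for (1.2) known to us all start from a twice differentiable bump function [7, 8, 11].

We prove second order counterparts of both descriptions of Asplund spaces. Theorem 5.1 applies to every Banach space. It says that if each Lipschitz concave function satisfies (1.2) at one point, then each lsc function satisfies (1.2) on a dense subset of its domain, both of Clarke's objects are generated by such subgradients, and subjets are stable under uniform limits. Each of these conclusions implies the hypothesis. Theorem 6.2 gives a linear criterion which is necessary in every Banach space and sufficient in UMD spaces. It covers, for instance, every UMD space of type 2 that contains no copy of $\ell_2$.

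The main step is a second order variational principle that needs no twice differentiable bump (§4). The bump is replaced by a function that need not have second derivatives, but can be removed from any minimization problem at the cost of an arbitrarily small displacement of the minimum point. Such functions form a convex class closed under infima, and Perron's method produces a convex one. The use of Perron's method follows Ishii [14], and the definition of the class is in the spirit of the duality of Harvey and Lawson [13]. The martingale envelopes in §§3 and 6 follow the methods of Pisier [20] and Burkholder [4].

**2. Second order normals and subgradients.** Open and closed balls are written $B(x,r)$ and $\bar B(x,r)$, and subspaces are closed. A *form* is a function $Q(h)=b(h,h)$ with $b$ bounded, symmetric and bilinear. Its norm is $\|Q\|=\sup_{|h|\le1}|Q(h)|$, and it is *positive* if $Q\ge0$. The set of positive forms of norm at most 1 is denoted by $\mathcal Q=\mathcal Q(E)$. It is convex and compact in the topology of pointwise convergence, and it is metrizable if $E$ is separable.

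**DEFINITION 2.1.** Let $f$ be finite at $x$. A $v^*\in E^*$ is a *second order subgradient* to $f$ at $x$, *with form* $Q$, if (1.2) holds as $|h|\to0$. A *second order normal* to $C$ at $x$ is a second order subgradient at $x$ to the indicator function of $C$.

In Hilbert space these are the proximal subgradients and normals.

**DEFINITION 2.2.** $E$ is a *second order Asplund space* if, for every Lipschitz convex $g:E\to\mathbf R$, the function $-g$ has a second order subgradient at some point.

Both definitions are unchanged by renorming. Put
$$\Delta g(x,h):=\tfrac12[g(x+h)+g(x-h)]-g(x).$$
For a form, $\Delta Q(x,h)=Q(h)$. If $g$ is continuous and convex and $u^*\in\partial g(x)$, then
$$0\le g(x+h)-g(x)-\langle u^*,h\rangle\le2\Delta g(x,h).\tag{2.1}$$
Hence $-g$ has a second order subgradient at $x$ if and only if, for some form $Q$,
$$\Delta g(x,h)\le Q(h)+o(|h|^2).\tag{2.2}$$
Such a $Q$ is necessarily positive. The form of any second order subgradient to $-g$ at $x$ satisfies (2.2).

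A norm will be called *$\kappa$-smooth*, where $\kappa\ge1$, if $\Delta(|\cdot|^2)(x,h)\le\kappa|h|^2$ for all $x$ and $h$. We call $E$ *quadratically smoothable* if it has an equivalent $\kappa$-smooth norm for some $\kappa$. Such a norm is Fréchet differentiable off 0, and such a space is reflexive and has type 2.

**EXAMPLE 2.3.** This argument is classical; compare [15]. Let $E=\ell_2(X)$, and suppose $g=|\cdot|^2$ satisfies (2.2) at $x=(x_n)$. Choose $\delta>0$ so that $\Delta g(x,h)\le Q(h)+|h|^2/4$ for $|h|=\delta$, and choose $n$ with $|x_n|\le\delta/2$. For $h$ of norm $\delta$ in the $n$th copy of $X$,
$$\Delta g(x,h)\ge|h|^2-|x_n|^2\ge\tfrac34|h|^2.$$
Thus $Q\ge\frac12|\cdot|^2$ on that copy, and $X$ is isomorphic to a Hilbert space. In particular $\ell_2(\ell_4)$ is quadratically smoothable but is not a second order Asplund space.

Two known theorems will be used. A *dyadic martingale* is a finite sum $M=\sum d_i$ with $d_i=\omega_ih_i(\omega_1,\dots,\omega_{i-1})$, where the $\omega_i$ are independent random signs and the $h_i$ take values in $E$.

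*Pisier's theorem* [20, 21]. $E$ is quadratically smoothable if and only if there is a $c$ with $\mathbb E|M|^2\le c\sum\mathbb E|d_i|^2$ for all dyadic martingales.

*Maurey's theorem* [17]. If $E$ has type 2, there is a $c$ such that, for every subspace $Y$, each member of $\mathcal Q(Y)$ extends to a member of $c\mathcal Q(E)$.

**3. Convex functions.** In this section Definition 2.2 is made quantitative.

**DEFINITION 3.1.** A point $x$ is an *$(R,\varepsilon)$-point* of a convex function $g$ if $|x|\le R$ and there are $Q\in R\mathcal Q$ and $\delta>0$ with
$$\Delta g(x,h)\le Q(h)+\varepsilon|h|^2\qquad(|h|\le\delta).$$
The space satisfies *condition* (C) if there is an $R$ such that every convex 1-Lipschitz function has an $(R,\varepsilon)$-point for every $\varepsilon>0$.

**LEMMA 3.2.** *A second order Asplund space is quadratically smoothable and satisfies* (C) *in every equivalent norm.*

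The first assertion uses only proximal subgradients, and no novelty is claimed for it; compare [23]. A proof is included for completeness.

**PROOF.** We claim that there is an $R$ with the following property. Every convex 1-Lipschitz $g$ has a point $x$, $|x|\le R$, at which (2.2) holds with some $Q\in R\mathcal Q$ and
$$\Delta g(x,h)\le R|h|^2\quad\text{for all }h.\tag{3.1}$$
If not, let $g_j$ be a counterexample for $R=4^j$ with $g_j(0)=0$. The function $g=\sum_{j\ge1}2^{-j}g_j$ satisfies (2.2) for some $x$ and $Q$. Since $\Delta g(x,h)\le|h|$, there is a $c\ge\max\{|x|,\|Q\|\}$ with $\Delta g(x,h)\le c|h|^2$ for all $h$. Convexity gives $\Delta g_j\le2^j\Delta g$, which contradicts the choice of $g_j$ when $2^j\ge c$. This proves the claim, and (C) follows.

For $\eta>0$ define $U_0=|\cdot|$ and
$$U_{k+1}(x)=\max\Big\{|x|,\ \sup_h\Big(\tfrac12[U_k(x+h)+U_k(x-h)]-R|h|^2\Big)-\eta\Big\}.$$
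These functions are finite, even, convex and 1-Lipschitz. They increase as $k$ increases and as $\eta$ decreases. Let $|x|\le R$ be a point where $U_{k+1}$ satisfies (3.1). Since $U_k\le U_{k+1}$, the second entry of the maximum is at most $U_{k+1}(x)-\eta$. Therefore $U_{k+1}(x)=|x|$, and so $U_{k+1}(0)\le2R$. Letting $k\to\infty$ and then $\eta\to0$ gives an even, convex, 1-Lipschitz $U$ with
$$|x|\le U(x)\le|x|+2R,\qquad\Delta U(x,h)\le R|h|^2.$$

Put $G=(1+U)^2$, $A=(2+2R)^2$ and $N(x)=\inf_{s>0}sG(x/s)$. Then $N$ is a norm with $4|x|\le N(x)\le A|x|$. If $|x|=1$, then $sG(x/s)\ge s+1/s$, so the infimum is attained at some $s\in[1/A,A]$. For any function $w$,
$$\Delta(w^2)(x,h)=2w(x)\Delta w(x,h)+\tfrac12\sum_\pm(w(x\pm h)-w(x))^2.$$
With $w=1+U$ this gives $\Delta N(x,h)\le s\Delta G(x/s,h/s)\le c'|h|^2$ for $|x|=1$, where $c'$ depends only on $R$. With $w=N$ it gives $\Delta(N^2)(x,h)\le\kappa N(h)^2$ for some $\kappa\ge1$ and all $|x|=1$. By homogeneity this holds for all $x$. $\square$

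**4. The variational theorem.** We use the Borwein–Preiss principle in the following form.

**THEOREM 4.1** [2; 3, Theorem 2.5.3]. *Let $F$ be lsc and bounded below on a Banach space, let $a,r>0$, and suppose $F(z)<\inf F+ar^2$. Then there are $y\in\bar B(z,r)$, points $z_n\in\bar B(y,r)$ and weights $\mu_n\ge0$ with $\sum\mu_n=1$ such that $F+a\sum\mu_n|\cdot-z_n|^2$ attains its minimum at $y$.*

The main result of this section is stated for a product because that case is needed in §5. The choice $E_2=\{0\}$ is allowed.

**THEOREM 4.2.** *Let $E_1$ and $E_2$ have $\kappa$-smooth norms and satisfy* (C). *Then $E=E_1\times E_2$ has the following property.*

(V) *There is a $K$ such that, whenever $f$ is lsc, $a,r>0$, $f(z)$ is finite and*
$$f(z)\le\inf_{\bar B(z,r)}f+ar^2,$$
*there are an $x\in B(z,r)$ and a second order subgradient $v^*$ to $f$ at $x$, with a positive form $Q$, satisfying*
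$$f(x)\le f(z)+Kar^2,\qquad|v^*|\le Kar,\qquad\|Q\|\le Ka.$$

Renorming affects (V) only through $K$. We give $E$ the $\kappa$-smooth norm $(|x_1|^2+|x_2|^2)^{1/2}$ and fix an $R\ge2\kappa$ that serves in (C) for both factors. The next definition and the two lemmas after it depend on a parameter $\varepsilon\in(0,1]$.

A continuous function $\psi$ on an open convex set is *$t$-concave* if $\Delta\psi(x,h)\le t|h|^2$ whenever $x\pm h$ lie in the set. Equivalently, all the functions $s\mapsto\psi(x+sh)-ts^2|h|^2$ are concave. The property is therefore local, and it passes to any infimum that is finite and continuous.

**DEFINITION 4.3.** (a) A $t$-concave $\psi:E\to\mathbf R$ is a *$t$-test at $x$* if, on some open ball about $x$, it is Gateaux differentiable and $t$-Lipschitz, and $\psi-Q$ is $t\varepsilon$-concave there for some $Q\in t\mathcal Q$.

(b) For lsc $f$, let $Z_t(f)$ be the closure of the set of points $x$ with $f(x)<\infty$ at which $f+\psi$ attains its minimum over $E$, for some $s\in(0,t)$ and some $s$-test $\psi$ at $x$.

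(c) $\mathcal S_t$ is the set of $t$-concave $g:E\to\mathbf R$ such that
$$Z_s(f+g)\subset Z_{s+t}(f)\quad\text{for all lsc }f\text{ and all }s>0.$$

A $t$-test at $x$ is a $t$-test at all nearby points. The sum of an $s$-test and a $t$-test at $x$ is an $(s+t)$-test at $x$. Since $Z_{s+t}(f)$ is closed, the inclusion in (c) need only be checked at the minimum points described in (b).

Theorem 4.1 has the following consequence.

$(*)$ *Given $\tau>0$ and $r\in(0,1]$, there is an $\eta>0$ with this property: if $F$ is lsc and $F(z)<\inf F+\eta$, then there are $y\in\bar B(z,r)$ and a $\tau$-test $\theta$ at $y$ such that $F+\theta$ attains its minimum at $y$.*

Indeed, take $a=\tau\varepsilon/(4\kappa)$ and $\eta=ar^2$. The perturbation in Theorem 4.1 is convex and $a\kappa$-concave, so it is differentiable by (2.1). It is $4a$-Lipschitz on $B(y,1)$. Thus it is a $\tau$-test at $y$ with $Q=0$.

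**LEMMA 4.4.** (a) *$\mathcal S_t$ contains every function that is a $t$-test at all points. It is invariant under translations and under addition of constants. Also $\lambda\mathcal S_t\subset\mathcal S_{\lambda t}$ for $\lambda>0$, and $\mathcal S_t+\mathcal S_{t'}\subset\mathcal S_{t+t'}$. In particular $\mathcal S_t$ is convex.*

(b) *If $g_i\in\mathcal S_t$ and $g=\inf_ig_i$ is finite and continuous, then $g\in\mathcal S_t$.*

(c) *Let $g\in\mathcal S_t$, and let $\tilde g\le g$ be $t$-concave. If $\tilde g$ is a $t$-test at each point where $\tilde g<g$, then $\tilde g\in\mathcal S_t$.*

**PROOF.** (a) The first assertion follows by adding tests. Translates of tests are tests, because a translate of $Q$ differs from $Q$ by an affine function. Moreover $Z_{\lambda s}(\lambda f)=Z_s(f)$. Finally, for $g\in\mathcal S_t$ and $g'\in\mathcal S_{t'}$,
$$Z_s(f+g+g')\subset Z_{s+t'}(f+g)\subset Z_{s+t'+t}(f).$$

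(b) Let $f+g+\psi$ attain a finite minimum at $x$, where $\psi$ is an $s'$-test at $x$ and $s'<s$. Take $0<\tau<s-s'$, and take $r\le1$ so small that $\psi$ is an $s'$-test at each point of $\bar B(x,r)$. With $\eta$ from $(*)$, choose $i$ such that $g_i(x)<g(x)+\eta$. Since $g_i\ge g$, the function $F=f+g_i+\psi$ satisfies $F(x)<\inf F+\eta$. By $(*)$, the ball $\bar B(x,r)$ meets $Z_s(f+g_i)$, which is contained in $Z_{s+t}(f)$. Letting $r\to0$ gives $x\in Z_{s+t}(f)$.

(c) Let $f+\tilde g+\psi$ attain a finite minimum at $x$, with $\psi$ as in (b). If $\tilde g(x)=g(x)$, then $f+g+\psi$ also attains its minimum at $x$, so $x\in Z_s(f+g)\subset Z_{s+t}(f)$. Otherwise $\tilde g+\psi$ is an $(s'+t)$-test at $x$, and again $x\in Z_{s+t}(f)$. $\square$

The next lemma provides the substitute for a smooth bump. Its bounds do not depend on $\varepsilon$.

**LEMMA 4.5.** *There is a $W\in\mathcal S_{8R}$ with $W\ge|\cdot|$ and $W(0)\le4R$.*

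**PROOF.** Put $t=4R$ and let $L:E\to E_1$ be the projection. Let
$$\mathcal G:=\{g:E_1\to\mathbf R:\ g\ge|\cdot|,\ g\circ L\in\mathcal S_t\}.$$
The function $(\varepsilon^{-2}+|\cdot|^2)^{1/2}$ is convex and 1-Lipschitz. By concavity of the square root it is $(\kappa\varepsilon/2)$-concave. Its composition with $L$ is thus a $t$-test everywhere, so $\mathcal G\ne\emptyset$. Let $w=\inf\mathcal G$.

If $g\in\mathcal G$, then $g(\cdot+h)+|h|\in\mathcal G$. Hence $w$ is 1-Lipschitz. Next let $g_0,g_1\in\mathcal G$ and $x=(1-\lambda)x_0+\lambda x_1$ with $0<\lambda<1$. By Lemma 4.4(a) and convexity of the norm,
$$(1-\lambda)g_0(\cdot-x+x_0)+\lambda g_1(\cdot-x+x_1)\in\mathcal G.$$
Evaluating at $x$ and taking infima shows that $w$ is convex. By Lemma 4.4(b), $w\in\mathcal G$.

Condition (C) gives an $(R,\varepsilon)$-point $x$ of $w$, with associated $Q$ and $\delta$. We show that $w(x)=|x|$. Suppose instead that $w(x)>|x|$. Take $u^*\in\partial w(x)$ and define
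$$p(x+h):=w(x)+\langle u^*,h\rangle+2Q(h)+3\varepsilon|h|^2-\varepsilon\delta^2/4.$$
We may take $\delta$ so small that $p\ge|\cdot|$ on $B(x,\delta)$ and $p$ is 2-Lipschitz there. By (2.1), $p(x+h)\ge w(x+h)$ for $\delta/2\le|h|\le\delta$.

Let $\tilde w=\min\{w,p\}$ on $B(x,\delta)$ and $\tilde w=w$ elsewhere. Then $\tilde w=w$ outside $\bar B(x,\delta/2)$. The function $p$ is $(2R+3\kappa)$-concave and $2R+3\kappa\le t$, so $\tilde w\circ L$ is $t$-concave. Also $p$ is differentiable and $p-2Q$ is $3\kappa\varepsilon$-concave. Thus $\tilde w\circ L$ is a $t$-test wherever it is less than $w\circ L$. Lemma 4.4(c) gives $\tilde w\in\mathcal G$. This is impossible, since $\tilde w(x)<w(x)$.

Therefore $w(0)\le w(x)+|x|=2|x|\le2R$. Make the same construction on $E_2$, and let $W$ be the sum of the two resulting members of $\mathcal S_t$. $\square$

**LEMMA 4.6.** *There is a $K_0$ with the following property. Let $f$ be lsc, let $a,r,\gamma>0$, and suppose $f(z)$ is finite and $f(z)\le\inf_Ef+ar^2$. Then there are $x\in\bar B(z,r)$ with $f(x)<\infty$, a $v^*$ with $|v^*|\le K_0ar$, a $Q\in K_0a\mathcal Q$ and a $\delta>0$ such that*
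$$f(x+h)\ge f(x)+\langle v^*,h\rangle-K_0a|h|^2\qquad\text{for all }h,\tag{4.1}$$
$$f(x+h)\ge f(x)+\langle v^*,h\rangle-Q(h)-\gamma|h|^2\qquad\text{for }|h|\le\delta.\tag{4.2}$$

**PROOF.** Put $c=8R+1$ and $K_0=c^3$. Choose the parameter $\varepsilon$ so that $K_0a\varepsilon\le\gamma$, and take $W$ from Lemma 4.5. The function
$$\varphi(y):=f(z+ry/c)/(ar^2)$$
satisfies $\varphi(0)\le\inf\varphi+1$. Hence $\varphi+W$ is bounded below, and every point where it is at most $(\varphi+W)(0)$ has norm at most $4R+1$. By $(*)$, the set $Z_1(\varphi+W)$ meets $\bar B(0,4R+2)$. So does $Z_c(\varphi)$, because $W\in\mathcal S_{8R}$.

Thus there are a $y$ with $|y|\le c$ and a $c$-test $\psi$ at $y$ such that $\varphi+\psi$ attains a finite minimum at $y$. We have $|\psi'(y)|\le c$. By concavity along lines, the quantity
$$\psi(y+h)-\psi(y)-\langle\psi'(y),h\rangle$$
is at most $c|h|^2$ for all $h$. For the same reason it is at most $Q_0(h)+c\varepsilon|h|^2$ for small $h$, where $Q_0\in c\mathcal Q$. Since $\varphi(y+h)-\varphi(y)\ge\psi(y)-\psi(y+h)$, the conclusion holds with
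$$x=z+ry/c,\qquad v^*=-car\,\psi'(y),\qquad Q=c^2aQ_0.\qquad\square$$

**PROOF OF THEOREM 4.2.** The lemma is iterated. Inequality (4.2) starts each new step, and (4.1) controls the scales between two steps.

Put $a_n=2^{-n}a$, $x_0=z$, $r_0=r$ and $f_0=f$. Suppose $f_n(x_n)$ is finite and
$$f_n(x_n)\le\inf_{D_n}f_n+a_nr_n^2,\qquad D_n:=\bar B(x_n,r_n).\tag{4.3}$$
Apply Lemma 4.6 at $x_n$ to the sum of $f_n$ and the indicator function of $D_n$, with $(16a_n,\,r_n/4,\,a_{n+1})$ in place of $(a,r,\gamma)$. This gives $x_{n+1}$, $v^*_{n+1}$, $Q_{n+1}\ge0$ and $\delta$ with
$$|x_{n+1}-x_n|\le r_n/4,\qquad|v_{n+1}^*|\le4K_0a_nr_n,\qquad\|Q_{n+1}\|\le16K_0a_n.$$
Set $r_{n+1}=\min\{\delta,r_n/2\}$ and $f_{n+1}=f_n+p_{n+1}$, where
$$p_{n+1}(y):=Q_{n+1}(y-x_{n+1})-\langle v_{n+1}^*,y-x_{n+1}\rangle.$$
Then $D_{n+1}\subset D_n$, and (4.2) gives (4.3) for $n+1$. Since $Q_{n+1}\ge0$, (4.1) gives
$$f_{n+1}(y)\ge f_{n+1}(x_{n+1})-16K_0a_n|y-x_{n+1}|^2\qquad(y\in D_n).\tag{4.4}$$

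The points $x_n$ converge to some $x$, and $|x-x_n|\le r_n/2$. The series $P=\sum_{j\ge1}p_j$ converges uniformly on bounded sets to a polynomial with quadratic part $Q=\sum Q_j\ge0$. The bounds above give $\|Q\|\le32K_0a$, $|P'(x)|\le24K_0ar$ and
$$\sum_{j>n}|p_j(y)|\le40K_0a_n(|y-x|+r_n)^2\qquad(y\in E).\tag{4.5}$$
Put $F=f+P$. Taking $y=x_n$ in (4.4) yields $f_{n+1}(x_{n+1})\le f_n(x_n)+3K_0a_nr_n^2$. By lower semicontinuity,
$$F(x)\le\liminf_mf_m(x_m)\le f_n(x_n)+6K_0a_nr_n^2\quad\text{for every }n.\tag{4.6}$$
For $n=0$, (4.5) and (4.6) give $f(x)\le f(z)+46K_0ar^2$.

Now let $0<\rho=|y-x|\le r/2$, and choose $n$ with $r_{n+1}/2<\rho\le r_n/2$. Then $y\in D_n$ and $|y-x_{n+1}|\le2\rho$. Use (4.4), and use (4.5) and (4.6) with index $n+1$. The result is
$$F(y)\ge F(x)-(64+180+12)K_0a_n\rho^2.$$
As $\rho\to0$ we have $n\to\infty$. Therefore $F(x+h)\ge F(x)-o(|h|^2)$. This says that $-P'(x)$ is a second order subgradient to $f$ at $x$ with form $Q$. Hence (V) holds with $K=46K_0$. $\square$

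**5. The normal cone and gradient theorem.** Write $x_k\xrightarrow{f}x$ if $x_k\to x$ and $f(x_k)\to f(x)$. We define three sets of sequential weak\* limits.

- $\hat N_2(C,x)$ consists of the limits of second order normals to $C$ at points $x_k\to x$ of $C$.
- $\hat\partial_2f(x)$ consists of the limits of second order subgradients to $f$ at points $x_k\xrightarrow{f}x$.
- $\hat\partial_2^\infty f(x)$ consists of the limits of second order subgradients to $\tau_kf$ at points $x_k\xrightarrow{f}x$, where $\tau_k\searrow0$.

The formulas in question are
$$N_C(x)=\operatorname{cl}^*\operatorname{co}\hat N_2(C,x),\tag{5.1}$$
$$\partial f(x)=\operatorname{cl}^*\operatorname{co}[\hat\partial_2f(x)+\hat\partial_2^\infty f(x)].\tag{5.2}$$

Recall that $u^*$ is an *$F_\varepsilon$-subgradient* to $f$ at $z$ if $f(z+h)\ge f(z)+\langle u^*,h\rangle-\varepsilon|h|$ for all small $h$. For an indicator function it is called an *$F_\varepsilon$-normal*. Suppose $E$ has an equivalent norm that is Fréchet differentiable off 0. By [22, Theorems 4.2 and 6.1], (5.1) and (5.2) then hold when the three sets are formed instead from $F_{\varepsilon_k}$-normals and $F_{\varepsilon_k}$-subgradients with $\varepsilon_k\searrow0$; see also [19].

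**THEOREM 5.1.** *For a Banach space $E$ the following are equivalent.*

(a) *$E$ is a second order Asplund space.*

(b) *$E$ has property* (V).

(c) *Every lsc function on $E$ has second order subgradients on a dense subset of its domain.*

(d) *Formula* (5.1) *holds for every closed $C\subset E$ and every $x\in C$.*

(e) *Formula* (5.2) *holds for every lsc $f$ and every $x$ where $f$ is finite.*

(f) *Let real valued lsc functions $f_k$ converge to $f$ uniformly on bounded sets, and let $v^*$ be a second order subgradient to $f$ at $x$ with form $Q$. Then, for large $k$, there are second order subgradients $v_k^*$ to $f_k$ at points $x_k$, with forms $Q_k$, such that*
$$(x_k,f_k(x_k),v_k^*,Q_k)\to(x,f(x),v^*,Q)\quad\text{in norm.}$$

**PROOF.** Lemma 3.2 and Theorem 4.2 show that (a) implies (b). An lsc function is bounded below near each point of its domain, so (b) implies (c). Clearly (c) implies (a).

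*(b) implies (d) and (e).* By (a) and Lemma 3.2, the formulas of [22] hold in $E$. It suffices to show that their three limit sets agree with ours. A second order subgradient is an $F_\varepsilon$-subgradient for every $\varepsilon>0$, which gives one inclusion.

Conversely, let $u^*$ be an $F_\varepsilon$-subgradient to an lsc function $\varphi$ at $z$. For small $r$, (V) applies to $\varphi-u^*$ with $a=\varepsilon/r$. It gives a second order subgradient to $\varphi$ within distance $K\varepsilon$ of $u^*$, at a point $x_r\in B(z,r)$. The bound on values in (V) and lower semicontinuity show that $\varphi(x_r)\to\varphi(z)$ as $r\to0$. Apply this to each term of a defining sequence, with $\varphi$ equal to the indicator function of $C$, to $f$, or to $\tau_kf$. Since $K\varepsilon_k\to0$, the weak\* limit is unchanged.

*(e) implies (a).* If $g$ is Lipschitz, then $\partial(-g)(0)\ne\emptyset$. By (5.2), $\hat\partial_2(-g)(0)\ne\emptyset$.

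*(d) implies (b).* We may assume $E=H\times\mathbf R$. Let $g$ be Lipschitz and convex on $H$, and put $C=\{(y,\alpha):\alpha\le g(y)\}$. The vector $(0,1)$ is not in $T_C(0,g(0))$. So (5.1) provides a nonzero second order normal $(u^*,\beta)$ to $C$, necessarily at a boundary point $(y,g(y))$. Vertical displacements give $\beta\ge0$. If $\beta=0$, displacements along the graph give $u^*=0$. We may therefore take $\beta=1$.

With $d(h)=g(y+h)-g(y)$, there is a form $Q$ on $E$ such that
$$d(h)+\langle u^*,h\rangle\le Q(h,d(h))+o(|h|^2).$$
Since $d(h)\ge-d(-h)$, it follows that $d(h)=-\langle u^*,h\rangle+O(|h|^2)$. Consequently
$$\Delta g(y,h)\le Q(h,-\langle u^*,h\rangle)+o(|h|^2),$$
which is (2.2). Thus $H$ is a second order Asplund space. So is $\mathbf R$, since convex functions on $\mathbf R$ have second order expansions almost everywhere. Lemma 3.2 and Theorem 4.2 give (V) on $H\times\mathbf R$.

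*(b) implies (f).* Put $p(y)=Q(y-x)-\langle v^*,y-x\rangle$. Given $\eta>0$, choose $r\in(0,\eta)$ so that $f+p\ge f(x)-\eta r^2$ on $\bar B(x,r)$. For all large $k$ we have $|f_k-f|\le\eta r^2$ on this ball, so (V) applies to $f_k+p$ at $x$ with $a=3\eta$. It gives a point $y\in B(x,r)$ and a second order subgradient $w^*$ with form $\tilde Q$, where $|w^*|\le3K\eta r$ and $\|\tilde Q\|\le3K\eta$.

Then $w^*-p'(y)$ is a second order subgradient to $f_k$ at $y$ with form $Q+\tilde Q$. All four data differ from $(x,f(x),v^*,Q)$ by $O(\eta)$, uniformly for large $k$. Letting $\eta$ tend to 0 slowly with $k$ proves (f).

*(f) implies (a).* For Lipschitz convex $g$, apply (f) to $f_k=-g/k$ and $f=0$. $\square$

**COROLLARY 5.2.** *Subspaces and finite products of second order Asplund spaces are second order Asplund. A Banach space is second order Asplund if all its separable subspaces are.*

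**PROOF.** For subspaces, extend a Lipschitz concave function by $+\infty$ and use Theorem 5.1(c). For products use Lemma 3.2 and Theorem 4.2.

Suppose all separable subspaces of $E$ are second order Asplund. Countably many dyadic martingales lie in one separable subspace. So Lemma 3.2 and Pisier's theorem show that $E$ is quadratically smoothable. Give $E$ a $\kappa$-smooth norm. By Theorem 4.2 it is enough to prove (C).

If (C) fails, then for each integer $j\ge1$ there are an $\varepsilon_j>0$ and a convex 1-Lipschitz $g_j$ with no $(j,\varepsilon_j)$-point. Fix $j$ and an integer $m\ge1$. Say that a finite set $F\subset\bar B(0,1/m)$ *serves* $x$ if, for each $Q\in j\mathcal Q$, some $h\in F$ satisfies
$$\Delta g_j(x,h)>Q(h)+\varepsilon_j|h|^2.$$
Let $\rho(x)$ be the supremum of the radii $\rho\in[0,1]$ such that one finite set serves every point of $B(x,\rho)$. The function $\rho$ is 1-Lipschitz. By compactness of $j\mathcal Q$, it is positive on $B(0,1)$. For $|x|<1$ choose a finite set $F(x,j,m)$ that serves $B(x,\rho(x)/2)$.

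Take a countable rational linear space $D\subset E$ which contains $F(x,j,m)$ for all $j,m$ and all $x\in D\cap B(0,1)$. Let $Y$ be its closure. If $y\in Y$ and $|y|<1$, then $|y-x|<\rho(x)/2$ for all $x\in D$ close to $y$. Hence, for all $j$ and $m$, a subset of $Y$ serves $y$.

Let $K$ be a constant for (V) on $Y$ and let $c$ be the constant in Maurey's theorem for $E$. Fix $j\ge cK$. Apply (V) to $-g_j|_Y$ with $z=0$ and $a=r=1$, and extend the resulting form to $E$. This gives $y\in Y\cap B(0,1)$ and $Q\in j\mathcal Q$ with
$$\Delta g_j(y,h)\le Q(h)+o(|h|^2)\qquad(h\in Y).$$
For large $m$ no subset of $Y$ can serve $y$, a contradiction. $\square$

**6. The domination theorem.** The following property takes the place that separability of the dual has in the first order theory.

**DEFINITION 6.1.** A separable Banach space has *countably dominated forms* if there is a bounded sequence $(Q_n)$ of positive forms such that, for each $Q\in\mathcal Q$ and each $\varepsilon>0$, some $n$ satisfies
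$$Q(h)\le Q_n(h)+\varepsilon|h|^2\quad\text{for all }h.$$

This property is unchanged by renorming. Recall that $E$ is a *UMD space* if there is a $\beta$ such that $\mathbb E|\sum\pm d_i|^2\le\beta\,\mathbb E|\sum d_i|^2$ for all finite martingale difference sequences and all choices of signs [21].

**THEOREM 6.2.** *If $E$ is a second order Asplund space, then $E$ has type 2 and every separable subspace of $E$ has countably dominated forms. If $E$ is a UMD space, the converse holds.*

Two lemmas are needed for the converse. For $h\in E$ define $\hat h\in C(\mathcal Q)$ by $\hat h(Q)=Q(h)$, so that $0\le\hat h\le|h|^2$. Let $\Sigma$ be the closed linear span of these functions in $C(\mathcal Q)$. Its members are affine. For a dyadic martingale $M=\sum d_i$ put $[M]=\sum\hat d_i$, a random element of $\Sigma$. Maxima of functions in $\Sigma$ are taken over $\mathcal Q$.

**LEMMA 6.3.** *If $E$ is a UMD space with a $\kappa$-smooth norm, there is an $A$ such that $\mathbb E|M|^2\le A\,\mathbb E\max[M]$ for all dyadic martingales.*

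**PROOF.** Let $\xi=\sum\gamma_ix_i$, where $x_1,\dots,x_m\in E$ and the $\gamma_i$ are independent standard Gaussian variables. Let $Y$ be the span of the $x_i$. Convolve $|\cdot|^2$ on $Y$ with a smooth even probability density of small support. The result $\phi$ is uniformly close to $|\cdot|^2$ and satisfies $0\le\phi''(y)(h,h)\le2\kappa|h|^2$. Gaussian integration by parts gives
$$\mathbb E\phi(\xi)-\phi(0)=\sum_iQ(x_i),\qquad Q(h):=\tfrac12\int_0^1\mathbb E\,\phi''(\sqrt t\,\xi)(h,h)\,dt.$$
Here $Q\in\kappa\mathcal Q(Y)$. Extend $Q$ by Maurey's theorem and let the support shrink. We obtain
$$\mathbb E|\xi|^2\le c\kappa\max\sum\hat x_i.$$
Averaging the UMD inequality over signs, and comparing random signs with Gaussian variables, gives $\mathbb E|M|^2\le(\pi\beta/2)\,\mathbb E|\sum\gamma_id_i|^2$, with the $\gamma_i$ independent of $M$. Apply the preceding estimate with $x_i=d_i$ at each sample point. $\square$

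The second lemma adapts the classical renorming of spaces with separable dual [7].

**LEMMA 6.4.** *Let $E$ be separable and let $(Q_n)$ be as in Definition 6.1. There is a continuous $\Gamma:\Sigma\to\mathbf R$ with $\max\sigma-1\le\Gamma(\sigma)\le\max\sigma$ and the following property. For each $\sigma\in\Sigma$ and $\varepsilon>0$ there is an $n$ such that, for all small $h$,*
$$\Gamma(\sigma+\hat h)\le\Gamma(\sigma)+Q_n(h)+\varepsilon|h|^2.\tag{6.1}$$

**PROOF.** Let $(e_n)$ be dense in the unit ball of $E$. For $Q\in\mathcal Q$ put
$$m_n(Q):=\sup_{|h|\le1}(Q(h)-Q_n(h)),\qquad\Phi(Q):=\sum_{n\ge1}2^{-n-1}\big(m_n(Q)+Q(e_n)^2\big).$$
Each $m_n$ is convex and lsc with values in $[0,1]$. Hence $\Phi$ is strictly convex and lsc with values in $[0,1]$. Define $\Gamma(\sigma)=\max(\sigma-\Phi)$. This function is 1-Lipschitz and satisfies the stated bounds.

Fix $\sigma$. The maximum is attained at a unique $\bar Q$. Choose $n$ with $m_n(\bar Q)<\varepsilon$. Every maximizing sequence $Q^j$ converges to $\bar Q$, and $\Phi(Q^j)\to\Phi(\bar Q)$. Since $\Phi-2^{-n-1}m_n$ is lsc, we get $\limsup_jm_n(Q^j)\le m_n(\bar Q)$. So there is an $\eta>0$ such that
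$$\sigma(Q)-\Phi(Q)\ge\Gamma(\sigma)-\eta\quad\text{implies}\quad m_n(Q)<\varepsilon.$$
Let $|h|^2\le\eta$, and let $Q$ maximize $\sigma+\hat h-\Phi$. Then $\sigma(Q)-\Phi(Q)\ge\Gamma(\sigma)-|h|^2$, so $m_n(Q)<\varepsilon$. Since $\Gamma(\sigma+\hat h)\le\Gamma(\sigma)+Q(h)$, (6.1) follows. $\square$

**PROOF OF THEOREM 6.2.** Let $E$ be a second order Asplund space. It has type 2 by Lemma 3.2. By Corollary 5.2 we may assume that it is separable. Let $K$ be a constant for (V) and fix $\varepsilon>0$. Call a subset of $\mathcal Q$ *small* if there is one $Q_0\in K\mathcal Q$ such that all its members satisfy $Q\le Q_0+\varepsilon|\cdot|^2$.

Let $D\subset\mathcal Q$ be nonempty. The function $q(x)=\sup_{Q\in D}Q(x)$ is continuous and convex. Apply (V) to $-q$ with $z=0$ and $a=r=1$. This gives $x$, $Q_0\in K\mathcal Q$ and $\delta>0$ such that
$$\Delta q(x,h)\le Q_0(h)+\tfrac12\varepsilon|h|^2\qquad(|h|=\delta).$$
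If $Q\in D$ and $Q(x)>q(x)-\varepsilon\delta^2/2$, then for $|h|=\delta$,
$$Q(h)=\Delta Q(x,h)\le\Delta q(x,h)+\tfrac12\varepsilon\delta^2\le Q_0(h)+\varepsilon|h|^2.$$
Thus $D$ has a nonempty relatively open small subset.

Let $O$ be the union of all open subsets of $\mathcal Q$ that are covered by countably many small sets. By the Lindelöf property $O$ is itself so covered. If $O\ne\mathcal Q$, the preceding paragraph applied to $D=\mathcal Q\setminus O$ would enlarge $O$. Hence $O=\mathcal Q$. Taking $\varepsilon=1,\frac12,\frac13,\dots$ and collecting the forms $Q_0$ gives the sequence in Definition 6.1.

For the converse let $E$ be a UMD space satisfying the two conditions. By Corollary 5.2 we may assume that $E$ is separable. Averaging the UMD inequality over signs and using type 2 gives the inequality in Pisier's theorem. So we may take the norm to be $\kappa$-smooth. By Theorem 4.2 it remains to prove (C).

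With $A$ from Lemma 6.3, define on $E\times\Sigma$
$$G(x,\sigma):=\sup_M\mathbb E\big(|x+M|^2-2A\max(\sigma+[M])\big),$$
where $M$ runs over all dyadic martingales. This function is lsc. The choice $M=0$ and Lemma 6.3 give
$$|x|^2-2A\max\sigma\le G(x,\sigma)\le2|x|^2+2A\|\sigma\|.$$
Consider martingales whose first difference is $\omega_1h$ and whose two continuations are chosen freely. They show that
$$\tfrac12[G(x+h,\sigma+\hat h)+G(x-h,\sigma+\hat h)]\le G(x,\sigma).\tag{6.2}$$

Let $g$ be convex and 1-Lipschitz with $g(0)=0$, and let $\varepsilon>0$. Put
$$J(x,\sigma):=G(x,\sigma)+2A\Gamma(\sigma)-g(x).$$
Then $J$ is lsc, $J(0,0)\le0$, and $J(x,\sigma)\ge|x|^2-|x|-2A$. In particular $J(x,\sigma)\le0$ implies $|x|\le1+2A$.

Give $E\times\Sigma$ the norm $(|x|^2+\|\sigma\|^2)^{1/2}$. Apply Theorem 4.1, with $a=\varepsilon$ and $r=1$, at a point where $J\le0$ and $J<\inf J+\varepsilon$. We obtain $(x,\sigma)$ with $|x|\le2+2A$, and points $(z_k,\tau_k)$ within distance 1 of it, such that
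$$(y,\tau)\mapsto J(y,\tau)+\varepsilon\sum_k\mu_k\big(|y-z_k|^2+\|\tau-\tau_k\|^2\big)$$
is least at $(x,\sigma)$.

Compare this minimum with the average of the values at $(x\pm h,\sigma+\hat h)$. For $|h|\le1$ the perturbation increases on average by at most $\varepsilon(\kappa+3)|h|^2$. By (6.1) and (6.2) there is an $n$ such that, for all small $h$,
$$\Delta g(x,h)\le2AQ_n(h)+(2A+\kappa+3)\varepsilon|h|^2.$$
Since $\varepsilon$ is arbitrary, (C) holds with $R=\max\{2+2A,\ 2A\sup_n\|Q_n\|\}$. $\square$

**COROLLARY 6.5.** *Every UMD space of type 2 with no subspace isomorphic to $\ell_2$ has all the properties in Theorem 5.1.*

**PROOF.** Let $Y$ be a separable subspace, given a $\kappa$-smooth norm. It is reflexive. A positive form on $Y$ can be written $|Th|^2$, where $T$ is a bounded operator into a Hilbert space. Suppose $T$ is not compact. Then there is a normalized weakly null sequence $(y_n)$ such that $(Ty_n)$ is equivalent to an orthonormal sequence.

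Let $j$ be the derivative of $|\cdot|^2$; it is continuous and homogeneous. After passing to a subsequence, $|\langle j(x),y_n\rangle|\le2^{1-n}|x|$ for all $x$ in the span of $y_1,\dots,y_{n-1}$. By (2.1), the numbers $s_n=|\sum_{i\le n}c_iy_i|$ satisfy
$$s_n^2\le(1+4^{-n})s_{n-1}^2+(2\kappa+1)c_n^2.$$
Thus $(y_n)$ has an upper $\ell_2$ estimate. The operator $T$ supplies a lower one, contrary to the hypothesis.

So every such $T$ is compact, and every positive form is a norm limit of finite sums of squares of functionals. Since $Y^*$ is separable, $\mathcal Q(Y)$ is norm separable. Any dense sequence in it serves in Definition 6.1, and Theorem 6.2 applies. $\square$

**EXAMPLE 6.6.** The $\ell_4$-sum of the spaces $\ell_2^n(\ell_4^n)$ is second order Asplund by Corollary 6.5. The space $\ell_2(\ell_4)$ of Example 2.3 is finitely representable in it. Unlike quadratic smoothability, therefore, the properties in Theorem 5.1 are not determined by the finite dimensional subspaces.

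**EXAMPLE 6.7.** Let $E$ be the Lorentz space $L_{p,q}[0,1]$ with $2<p,q<\infty$. It is a UMD space of type 2. Put $F=L_{p/2,q/2}[0,1]$. Krivine's form of Grothendieck's inequality [16, Theorem 1.f.14] gives a $c$ such that $\sum Q(h_i)\le c\|\sum h_i^2\|_F$ for all $Q\in\mathcal Q$. By the separation argument of Maurey [18], each such $Q$ satisfies $Q(h)\le\int wh^2$ for some $w\ge0$ with $\|w\|_{F^*}\le c$. Since $F^*$ is separable, $E$ has countably dominated forms. The proof of Theorem 6.2 for separable spaces uses this property only for $E$ itself, so $E$ is a second order Asplund space.

**REMARK.** We do not know whether the UMD hypothesis in Theorem 6.2 can be replaced by quadratic smoothability. Nor do we know whether every second order Asplund space has a twice Fréchet differentiable bump function. Theorem 5.1 requires neither the UMD property nor such a bump.
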